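# THE EVALUATION COMPLEXITY OF INFEASIBILITY DETECTION FOR CONVEX CONSTRAINTS IN MONOTONE NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to detect that smooth convex constraints are infeasible, when an evaluation supplies the data of a sequential quadratic optimization (SQO) method: the constraint values, their Jacobian, and a Hessian of the Lagrangian. Violation is measured in an arbitrary monotone norm. The answer is governed by $\Gamma_k$, the largest norm of the componentwise maximum of $k$ unit vectors. For constraints with Lipschitz Hessians and curvature at most $M$ on a convex set of radius $R$, we give an algorithm that detects a violation of order $MR^2\Gamma_k/k^3$ in $k$ evaluations, up to logarithmic factors and a lower order term. It needs no constraint qualification or second-order sufficient condition. We prove a matching lower bound for deterministic methods on large problems. This bound holds for the $\ell_p$ norms, and for every monotone norm once each constraint is replaced by a group of polynomially many. In particular, up to logarithmic factors, detecting an $\ell_p$ violation $\delta$ in a large problem takes of order $\delta^{-p/(3p-1)}$ evaluations.

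**Key words.** infeasibility detection, sequential quadratic optimization, convex constraints, evaluation complexity, monotone norms

**AMS subject classifications.** 65K05, 90C25, 90C55, 90C60

## 1. Introduction.

Sequential quadratic optimization (SQO) methods can detect infeasibility rapidly in an asymptotic sense. Burke, Curtis, and Wang [4] designed such a method, SQuID, and proved quadratic convergence to nondegenerate infeasible stationary points of the $\ell_1$ violation measure. One of their motivations was branch-and-bound, in which many subproblems must be recognized as infeasible at low cost.

An asymptotic rate does not determine that cost. It takes effect only in a neighborhood whose size depends on the instance, and it is unavailable when the minimizers of the violation are degenerate. It also does not tell us whether the Hessian of the Lagrangian shortens the whole run, or whether the choice of violation measure matters. We answer these questions for convex constraints, the case that arises in convex mixed-integer optimization.

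Let violation be measured in a monotone norm $\mathcal N$, let $\vee$ denote the componentwise maximum, and define

$$\Gamma_k:=\max\{\mathcal N(u_1\vee\cdots\vee u_k):\ u_j\ge0,\ \mathcal N(u_j)\le1\}.\tag{1.1}$$

Suppose that the constraints have Lipschitz Hessians, that their curvature measured in $\mathcal N$ is at most $M$, and that the variables range over a convex set of radius $R$. Define

$$K_\delta:=\min\{K\ge1:\ MR^2\,\Gamma_K/K^3\le\delta\}.\tag{1.2}$$

We have two main results. First, for every monotone norm, a violation of at least $\delta$ can be detected in $K_\delta$ evaluations, up to logarithmic factors and a lower order term. Second, every deterministic method needs $\Omega(K_\delta)$ evaluations on some large problem with convex quadratic constraints. The second result holds for the $\ell_p$ norms as they stand. For other norms it holds when each constraint is replaced by a group of constraints, measured by its most violated member. Grouping does not change $\Gamma_k$.

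Table 1 gives examples. For the $\ell_1$ measure, no deterministic SQO method improves on first-order methods in the large-scale worst case. For every $\ell_p$ measure with $p>1$, one Hessian per evaluation improves the exponent.

**Table 1.** *Examples with at least $k$ constraints, where $\varrho:=MR^2/\delta$.*

| Violation measure | $\Gamma_k$ | Order of $K_\delta$ |
|---|---|---|
| $\ell_1$ | $k$ | $\varrho^{1/2}$ |
| $\ell_p$ | $k^{1/p}$ | $\varrho^{p/(3p-1)}$ |
| $\ell_\infty$ | $1$ | $\varrho^{1/3}$ |
| sum of the $J$ largest violations | $\min\{k,J\}$ | $\min\{\varrho^{1/2},(J\varrho)^{1/3}\}$ |

Section 2 discusses related work. The algorithm is described in section 3 and analyzed in section 4, where we also treat problems with an objective. Section 5 proves the lower bound, and section 6 concludes.

Our cost measure is the number of evaluations. The algorithm uses bounds on the curvature, the Lipschitz constant of the Hessians, and the radius. Its subproblems are convex but are generally not quadratic optimization problems. They are explicit for the $\ell_p$ norms, and for a general norm we make no claim about the cost of solving them.

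## 2. Literature review.

Fast local convergence on infeasible problems was established for a penalty-SQO method in [5], with at most two subproblems per iteration in [4], and for an interior-point method in [12]. These results allow nonconvex constraints, and they describe the final iterations on a fixed instance. Ours require convexity, and they bound the whole run uniformly over a class of instances.

For convex constraints, accelerated methods that linearize each constraint need $O(\delta^{-1/2})$ evaluations; see [19, section 2.3] and [13]. Doikov and Nesterov [13] obtain $O(\delta^{-1/3})$ iterations with a second-order method, but their subproblem contains the Hessian of every constraint. An SQO method sees only a weighted sum of these Hessians, and it must choose the weights before it knows which constraints matter.

The closest results in our evaluation model concern convex-concave saddle point problems, since an SQO evaluation is a second-order oracle call for the Lagrangian. In Euclidean geometry the accuracy exponent was reduced to $4/7$ in [10] and then to $2/5$, matching the lower bound of [11]; see [14, 20]. Our exponent for $p=2$ agrees with this value. For the other norms, we exploit the fact that the Hessian is a monotone function of the multipliers when each constraint is convex. This is what permits exponents below $2/5$.

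The closest work in technique is that of Carmon, Jambulapati, Jin, and Sidford [8, 9], who minimize a maximum of $m$ convex functions by solving smoothed problems in small balls. In the smooth case, [9] uses $\widetilde O(m\delta^{-1/3}+\delta^{-2})$ evaluations of individual functions and gradients. The exponent $1/3$ thus already appears there, accompanied by a term that pays for the work inside the balls.

We borrow several other tools. Our outer iteration is a variant of the accelerated proximal methods in [6, 7, 16], applied to a smoothing of the kind in [18]. The inner iteration is in the spirit of iterative refinement [1]. The sequence (1.1) measures the upper estimates of a Banach lattice, and our regularizer is inspired by the renormings in that theory [15, section 1.f]. The lower bound uses a resisting oracle [2, 17] and a vertex rounding argument as in [3].

To our knowledge, the characterization by $\Gamma_k$, the regularizer that attains it, and the convex instances of section 5 are new.

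## 3. Algorithm description.

We consider the feasibility problem

$$\text{find }x\in X\ \text{ such that }\ c(x)\le0,\tag{3.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and $X$ is a compact convex set. Affine equations may be included in $X$. We are given $x_{\rm c}\in X$ and $R>0$ with $\|x-x_{\rm c}\|\le R$ for all $x\in X$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $e$ is a vector of ones.

A norm $\mathcal N$ on $\mathbb R^m$ is *monotone* if $|u|\le|u'|$ componentwise implies $\mathcal N(u)\le\mathcal N(u')$. Its dual norm $\mathcal N_*$ is then monotone too. With $\Lambda:=\{\lambda\ge0:\mathcal N_*(\lambda)\le1\}$, the violation measure and its least value are

$$v(x):=\mathcal N([c(x)]^+)=\max_{\lambda\in\Lambda}\lambda^Tc(x)\quad\text{and}\quad v_*:=\min_{x\in X}v(x).$$

The sequence $\Gamma_k$ is nondecreasing. Monotonicity of $\mathcal N$ and the triangle inequality give

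$$1\le\Gamma_k\le k\quad\text{and}\quad\Gamma_j\le\lceil j/k\rceil\,\Gamma_k.\tag{3.2}$$

In this section and the next, we rescale the constraints and the norm together so that each coordinate vector has norm one. This changes neither $v$ nor $\Gamma_k$. It ensures that $\Lambda\subseteq[0,1]^m$ and $\mathcal N_*(e)\le m$.

Let $H(x,\lambda):=\sum_i\lambda^i\nabla^2c^i(x)$. An *evaluation* at $x$ returns $c(x)$ and $\nabla c(x)$, followed by $H(x,\lambda)$ for up to $b$ adaptively chosen vectors $\lambda$. SQuID uses $b=2$, and our algorithm uses $b=1$. We work under the following assumption.

**ASSUMPTION 3.1.** *Each $c^i$ is twice continuously differentiable near $X$, with $\nabla^2c^i\succeq0$ on $X$. There are known constants $M>0$ and $L\ge0$ such that, for all $x,x'\in X$ and $\lambda\in\Lambda$,*

$$\|H(x,\lambda)\|\le M\quad\text{and}\quad\|H(x,\lambda)-H(x',\lambda)\|\le L\|x-x'\|.$$

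The algorithm runs in phases, indexed by $K=1,2,4,\dots$. The parameters of phase $K$ are

$$\begin{gathered}\kappa:=\ln(3mK),\qquad\beta:=\Gamma_K/K,\qquad r:=R/(2K^{3/2}),\\ \sigma:=176\kappa Mr^2,\qquad\tau:=88\kappa M\beta+2Lr,\qquad T:=\lceil96\ln(1200K)\rceil.\end{gathered}\tag{3.3}$$

The phase aims for the accuracy

$$\mathcal E_K:=\frac{\tau R^2}{K^2}=88\ln(3mK)\,\frac{MR^2\,\Gamma_K}{K^3}+\frac{LR^3}{K^{7/2}}.\tag{3.4}$$

We first smooth $v$, so that the Hessian at one multiplier carries information about the Hessians at all multipliers that compete with it. For $a\ge0$, define

$$\psi(a):=\sup\{a^T(u_1\vee\cdots\vee u_j)-j\beta:\ j\ge0,\ u_i\ge0,\ \mathcal N(u_i)\le1\},\tag{3.5}$$

where the choice $j=0$ contributes the value zero. With powers taken componentwise, let

$$s:=1+1/\kappa,\qquad\omega(\lambda):=\psi(\lambda^s),\qquad\phi(x):=\max_{\lambda\in\Lambda}\{\lambda^Tc(x)-\sigma\omega(\lambda)\}.\tag{3.6}$$

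Linearizing the constraints at $x$ gives the model

$$l(d;x):=\max_{\lambda\in\Lambda}\{\lambda^T(c(x)+\nabla c(x)^Td)-\sigma\omega(\lambda)\}.$$

Given a center $z\in X$, the *inner iteration* approximately solves

$$\min_{x\in X_z}\ h(x):=\phi(x)+\tfrac\tau2\|x-z\|^2,\quad\text{where}\quad X_z:=\{x\in X:\|x-z\|\le r\}.\tag{3.7}$$

It starts from the minimizer of $l(x-z;z)+\frac\tau2\|x-z\|^2$ over $X_z$ and repeats the following step $T$ times. At the current point $x$, choose a multiplier $\eta$ that attains the maximum in (3.6). Then compute the solution $\widehat d$ of

$$\min_d\ Q(d):=l(d;x)+\tfrac\tau2\|x+d-z\|^2+\tfrac12d^T(H(x,\eta)+\tau I)d\quad\text{s.t.}\quad x+d\in X_z,\tag{3.8}$$

and replace $x$ by $x+\widehat d/2$.

The outer iteration chooses the centers by extrapolation. It increases its momentum only when the solution of (3.7) lies well inside the trust region. The complete method is Algorithm 1, where $\Pi_X$ denotes projection onto $X$.

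---

**Algorithm 1.** Infeasibility detection in a monotone norm.

1. Let $\overline x$ minimize $\mathcal N([c(x_{\rm c})+\nabla c(x_{\rm c})^T(x-x_{\rm c})]^+)$ over $x\in X$. Set $K\leftarrow1$.
2. Set the parameters by (3.3). Set $j\leftarrow0$, $A_0\leftarrow K^2$, $x_0\leftarrow\overline x$, and $y_0\leftarrow x_{\rm c}$.
3. Let $t_j>1$ solve $t_j^2-t_j=A_j$. Set $z_j\leftarrow(1-1/t_j)x_j+y_j/t_j$.
4. Let $\widehat x_j$ be the output of the inner iteration with center $z_j$.
5. Let $x_{j+1}$ be whichever of $x_j$ and $\widehat x_j$ has the smaller value of $\phi$. Set $y_{j+1}\leftarrow\Pi_X(y_j+t_j(\widehat x_j-z_j))$.
6. If $\|\widehat x_j-z_j\|\le r/2$, set $A_{j+1}\leftarrow t_j^2$ (a *full* iteration). Otherwise, set $A_{j+1}\leftarrow A_j$ (a *null* iteration).
7. Set $j\leftarrow j+1$. If this phase has had fewer than $10K$ full iterations, go to step 3.
8. Set $\overline x\leftarrow x_j$. If $v(\overline x)>\mathcal E_K$, terminate and declare (3.1) infeasible. Otherwise, set $K\leftarrow2K$ and go to step 2.

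---

## 4. Convergence analysis.

We show first that the inner iteration converges at a rate that is independent of the problem. We then bound the length of each phase, and finally we add an objective function.

### 4.1. Well-posedness and the inner iteration.

The analysis uses only the properties of $\psi$ that are collected in our first lemma.

**LEMMA 4.1.** *The function $\psi$ is continuous, convex, and nondecreasing on $\mathbb R^m_+$. It satisfies $0\le\psi\le\Gamma_K$ on $\Lambda$, and*

$$\psi(a+g)\ge\psi(a)+\mathcal N_*(g)-\beta\quad\text{for all }a,g\ge0.\tag{4.1}$$

*Proof.* The function $\psi$ is a supremum of affine functions whose gradients lie in $[0,1]^m$ and whose constant terms are nonpositive. One of these functions is zero. This gives the first statement and $\psi\ge0$. For $a\in\Lambda$, (3.2) yields

$$a^T(u_1\vee\cdots\vee u_j)\le\Gamma_j\le j\beta+\Gamma_K,$$

so $\psi(a)\le\Gamma_K$.

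For (4.1), choose $u\ge0$ with $\mathcal N(u)\le1$ and $g^Tu=\mathcal N_*(g)$. For any $U=u_1\vee\cdots\vee u_j$ admissible in (3.5),

$$\psi(a+g)\ge(a+g)^T(U\vee u)-(j+1)\beta\ge(a^TU-j\beta)+\mathcal N_*(g)-\beta.$$

Taking the supremum over $j$ and $U$ completes the proof. ∎

For the $\ell_p$ norm with $1<p\le\infty$ and conjugate exponent $q$, one may replace $\Gamma_K$ by $K^{1/p}$ and use the separable function $\psi(a)=K^{1/p}\|a\|_q^q/q$. Indeed, (4.1) then follows from $\|a+g\|_q^q\ge\|a\|_q^q+\|g\|_q^q$ and Young's inequality. For $p=1$, one may replace $\Gamma_K$ by $K$ and use $\psi=0$.

By Lemma 4.1, $\omega$ is continuous and convex. Since $\lambda^s\le\lambda$ on $\Lambda$, it satisfies $0\le\omega\le\Gamma_K$ there. Hence $\phi$ and $l(\cdot\,;x)$ are convex, and all subproblems have solutions. From (3.3) and (3.4) we obtain

$$v-\mathcal E_K/2\le v-\sigma\Gamma_K\le\phi\le v.\tag{4.2}$$

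Assumption 3.1 also gives

$$l(d;x)\le\phi(x+d)\le l(d;x)+\tfrac M2\|d\|^2\quad\text{for }x,\ x+d\in X.\tag{4.3}$$

The next lemma is the central estimate. It shows that a multiplier can have a substantially different Hessian only if it is far from attaining the maximum in (3.6).

**LEMMA 4.2.** *Suppose Assumption 3.1 holds. Let $x\in X$, let $\eta$ attain the maximum in (3.6), and define*

$$D(\lambda):=\phi(x)-\lambda^Tc(x)+\sigma\omega(\lambda).$$

*Then, for all $\lambda\in\Lambda$ and $\|d\|\le2r$,*

$$d^TH(x,\lambda)d\le2d^TH(x,\eta)d+D(\lambda)+(\tau-2Lr)\|d\|^2,\tag{4.4a}$$

$$d^TH(x,\eta)d\le2d^TH(x,\lambda)d+D(\lambda)+(\tau-2Lr)\|d\|^2.\tag{4.4b}$$

*Proof.* Let $\overline\lambda:=(\lambda+\eta)/2$, and define

$$g:=\tfrac12(\lambda^s+\eta^s)-\overline\lambda^{\,s}\ge0\quad\text{and}\quad\Omega:=\tfrac12\omega(\lambda)+\tfrac12\omega(\eta)-\omega(\overline\lambda).$$

By (4.1) and the convexity of $\psi$,

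$$\omega(\overline\lambda)+\mathcal N_*(g)-\beta\le\psi\big(\tfrac12(\lambda^s+\eta^s)\big)\le\tfrac12\omega(\lambda)+\tfrac12\omega(\eta).$$

Thus $\mathcal N_*(g)\le\Omega+\beta$. Moreover, $D(\eta)=0$ and $D(\overline\lambda)\ge0$, so

$$\sigma\Omega=\tfrac12D(\lambda)+\tfrac12D(\eta)-D(\overline\lambda)\le\tfrac12D(\lambda).$$

Consider an index $i$ with $\lambda^i\ge2\eta^i$ and $\lambda^i\ge\exp(-\kappa)$. Since $1<s<2$, the second derivative of $t\mapsto t^s$ is at least $(\lambda^i)^{s-2}/\kappa$ on $(0,\lambda^i]$. Therefore,

$$g^i\ge\frac{(\lambda^i)^{s-2}}{8\kappa}(\lambda^i-\eta^i)^2\ge\frac{(\lambda^i)^s}{32\kappa}\ge\frac{\lambda^i}{87\kappa},$$

where the last inequality uses $(\lambda^i)^{1/\kappa}\ge\exp(-1)$. At every other index we have $[\lambda^i-2\eta^i]^+\le\exp(-\kappa)$. It follows that

$$[\lambda-2\eta]^+\le87\kappa g+\exp(-\kappa)e.$$

Since $m\exp(-\kappa)\le1/K\le\beta$ and $\kappa\ge1$, we conclude that

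$$M\mathcal N_*([\lambda-2\eta]^+)\le88\kappa M(\Omega+\beta)\le\frac{D(\lambda)}{4r^2}+\tau-2Lr.$$

The constraint Hessians are positive semidefinite, and $\lambda\le2\eta+[\lambda-2\eta]^+$. Hence,

$$H(x,\lambda)\preceq2H(x,\eta)+M\mathcal N_*([\lambda-2\eta]^+)I,$$

which proves (4.4a). The quantities $g$ and $\Omega$ are symmetric in $\lambda$ and $\eta$, so the same argument proves (4.4b). ∎

We now use (4.4a) to show that the model (3.8) predicts a decrease reliably, and (4.4b) to show that the predicted decrease is large.

**LEMMA 4.3.** *Suppose Assumption 3.1 holds, and let $\widetilde x$ solve (3.7). Each step of the inner iteration multiplies $h(x)-h(\widetilde x)$ by at most $47/48$. With $\epsilon:=R/(144K)^2$, the output $\widehat x$ satisfies*

$$\|\widehat x-\widetilde x\|\le\epsilon\quad\text{and}\quad\phi(\widehat x)\le\phi(\widetilde x)+2\tau r\epsilon.\tag{4.5}$$

*Proof.* Consider a step from $x$, and write $H:=H(x,\eta)$ and $G:=h(x)-h(\widetilde x)$. Any two points of $X_z$ are at most $2r$ apart, so Lemma 4.2 applies to their difference.

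First let $d:=\widehat d/2$. For any $\lambda\in\Lambda$, the remainder in the second-order Taylor expansion of $\lambda^Tc$ is at most $\frac L6\|d\|^3\le Lr\|d\|^2$. Thus, by (4.4a),

$$\begin{aligned}\lambda^Tc(x+d)-\sigma\omega(\lambda)&\le\lambda^T(c(x)+\nabla c(x)^Td)-\sigma\omega(\lambda)+\tfrac12D(\lambda)+d^THd+\tfrac\tau2\|d\|^2\\&=\tfrac12\phi(x)+\tfrac12\big(\lambda^T(c(x)+\nabla c(x)^T\widehat d)-\sigma\omega(\lambda)\big)+\tfrac14\widehat d^{\,T}H\widehat d+\tfrac\tau8\|\widehat d\|^2.\end{aligned}$$

Maximizing over $\lambda$ and using the convexity of $\|\cdot-z\|^2$, we obtain

$$h(x+\widehat d/2)\le\tfrac12h(x)+\tfrac12Q(\widehat d).\tag{4.6}$$

Now let $d:=\widetilde x-x$. By the minimax theorem, there is $\widetilde\lambda\in\Lambda$ such that $\widetilde x$ minimizes

$$F(u):=\widetilde\lambda^Tc(u)-\sigma\omega(\widetilde\lambda)+\tfrac\tau2\|u-z\|^2$$

over $X_z$, with $F(\widetilde x)=h(\widetilde x)$. We expand $F$ about $\widetilde x$, where its first-order term toward $x$ is nonnegative, and replace the Hessians along the segment by the Hessian at $x$. This gives

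$$\begin{aligned}G=D(\widetilde\lambda)+F(x)-F(\widetilde x)&\ge D(\widetilde\lambda)+\tfrac12d^TH(x,\widetilde\lambda)d+\tfrac\tau2\|d\|^2-\tfrac L3\|d\|^3\\&\ge D(\widetilde\lambda)+\tfrac12d^TH(x,\widetilde\lambda)d+\tfrac\tau6\|d\|^2,\end{aligned}$$

since $L\|d\|\le2Lr\le\tau$. Together with (4.4b), this shows that $d^T(H+\tau I)d\le12G$. By (4.3) and the convexity of $h$,

$$Q(\widehat d)\le Q(d/12)\le h(x+d/12)+\frac{12G}{288}\le h(x)-\frac G{24}.$$

Substituting into (4.6) proves the contraction.

By (4.3), the starting point has $G\le Mr^2/2$. Since $\tau\ge88M/K$, we have $Mr^2/(\tau\epsilon^2)\le(1200K)^2$. After $T$ steps it follows that $G\le\tau\epsilon^2/2$. The function $h$ is $\tau$-strongly convex, so $\|\widehat x-\widetilde x\|\le\epsilon$. Finally, since $\epsilon\le r$,

$$\phi(\widehat x)-\phi(\widetilde x)\le\tfrac\tau2\epsilon^2+\tfrac\tau2\big(\|\widetilde x-z\|^2-\|\widehat x-z\|^2\big)\le2\tau r\epsilon.\qquad∎$$

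### 4.2. Global convergence.

Fix a phase, let $x_*$ minimize $\phi$ over $X$, and define

$$\Delta(x):=\frac{\phi(x)-\phi(x_*)}\tau\quad\text{and}\quad V_j:=A_j\Delta(x_j)+\tfrac12\|y_j-x_*\|^2.$$

A full iteration increases $\sqrt{A_j}$ by $t_j/(t_j+\sqrt{A_j})\in[\frac12,1]$. Hence $K\le t_j\le11K$ throughout the phase, and $A_j\ge36K^2$ at its end. The following lemma shows that null iterations are paid for by a decrease in $V_j$.

**LEMMA 4.4.** *Suppose Assumption 3.1 holds. A full iteration increases $V_j$ by at most $R^2/(144K)$. A null iteration decreases it by at least the same amount.*

*Proof.* We omit the subscript $j$. Let $\widetilde x$ solve (3.7), and let $d:=\widetilde x-z$. The point $z\in X$ satisfies the trust region constraint strictly, so this constraint has a multiplier $\nu\ge0$. Thus $\widetilde x$ minimizes $\phi+\frac{\tau+\nu}2\|\cdot-z\|^2$ over $X$. With $\chi:=\tau/(\tau+\nu)\in(0,1]$, it follows that

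$$\chi\,(\Delta(\widetilde x)-\Delta(u))\le d^T(u-\widetilde x)\quad\text{for all }u\in X.\tag{4.7}$$

In a full iteration, $\|d\|\le r/2+\epsilon<r$, so $\chi=1$. In a null iteration, $\|d\|\ge r/2-\epsilon\ge r/3$.

Add $A$ times (4.7) at $u=x$ to $t$ times (4.7) at $u=x_*$. Since $A+t=t^2$ and $Ax+ty=t^2z$, we find

$$\begin{aligned}\chi\,(t^2\Delta(\widetilde x)-A\Delta(x))&\le t\,d^T(x_*-y)-t^2\|d\|^2\\&=\tfrac12\|y-x_*\|^2-\tfrac12\|y+td-x_*\|^2-\tfrac12t^2\|d\|^2.\end{aligned}\tag{4.8}$$

For either type of iteration, $A_{j+1}\le(1-\chi)A+\chi t^2$. By step 5 and (4.5),

$$A_{j+1}\Delta(x_{j+1})\le(1-\chi)A\Delta(x)+\chi t^2\Delta(\widetilde x)+2t^2r\epsilon.$$

Projection is nonexpansive, and $X$ has diameter at most $2R$. Thus (4.5) also gives

$$\tfrac12\|y_{j+1}-x_*\|^2\le\tfrac12\|\Pi_X(y+td)-x_*\|^2+2Rt\epsilon\le\tfrac12\|y+td-x_*\|^2+2Rt\epsilon.$$

Combining the last two displays with (4.8), we obtain

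$$V_{j+1}\le V_j-\tfrac12t^2\|d\|^2+(2t^2r+2Rt)\epsilon.$$

The last term is at most $143KR\epsilon\le R^2/(144K)$. In a null iteration, $\frac12t^2\|d\|^2\ge K^2r^2/18=R^2/(72K)$. Both claims follow. ∎

We can now prove our upper bound.

**THEOREM 4.5.** *Let $\mathcal N$ be any monotone norm, and suppose Assumption 3.1 holds. Phase $K$ of Algorithm 1 has at most $2000K$ iterations and ends with*

$$v(\overline x)\le v_*+\mathcal E_K.\tag{4.9}$$

*By then the algorithm has used $O(K\ln(2K))$ evaluations, where the implied constant is absolute. It never declares a feasible problem infeasible. If $v_*>0$, it terminates no later than the first phase with $\mathcal E_K<v_*$.*

*Proof.* We argue by induction that phase $K$ starts with $v(\overline x)\le v_*+12\mathcal E_K$. For $K=1$, this holds because the linearization in step 1 underestimates $v$ by at most $MR^2/2$. For later phases, it follows from (4.9) and $\mathcal E_{K/2}\le2^{7/2}\mathcal E_K\le12\mathcal E_K$.

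By (4.2), we then have $\phi(x_0)-\phi(x_*)\le12.5\,\mathcal E_K$. Since $A_0/\tau=R^2/\mathcal E_K$, this gives $V_0\le13R^2$. There are at most $10K$ full iterations, and $V_j\ge0$. Lemma 4.4 therefore shows that there are at most $1882K$ null iterations, and that $V_j\le14R^2$ throughout.

At the end of the phase, $A_j\ge36K^2$. Consequently,

$$\phi(\overline x)-\phi(x_*)\le\tfrac{14}{36}\mathcal E_K,$$

and (4.2) yields (4.9).

Each iteration uses at most $T+2$ evaluations. Summing over the phases gives the stated count. The last two claims follow from (4.9) and the test in step 8. ∎

### 4.3. Problems with an objective.

Consider minimizing $f$ subject to (3.1). Let $f_*$ be the optimal value, with $f_*=+\infty$ if the problem is infeasible. The next result treats both cases with one procedure, and it does not require Lagrange multipliers to exist. Evaluations now include $f$ and $\nabla f$, and the Hessian includes a multiple of $\nabla^2f$.

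**COROLLARY 4.6.** *Suppose Assumption 3.1 holds, and suppose that $0\preceq\nabla^2f\preceq MI$ and $\nabla^2f$ is $L$-Lipschitz on $X$. Let $\delta>0$. Let $K$ be a power of two with $\mathcal E_K\le\delta/2$, where $m+1$ replaces $m$ in (3.4). Then*

$$O\Big(K\ln(2K)\,\ln\Big(2+\frac{R\|\nabla f(x_{\rm c})\|+MR^2}\delta\Big)\Big)$$

*evaluations suffice either to prove infeasibility or to find $x\in X$ with $v(x)\le\delta$ and $f(x)\le f_*+\delta$.*

*Proof.* For a level $\gamma$, consider the constraints $(f-\gamma,c)\le0$ with the norm $\max\{|u^0|,\mathcal N(u)\}$. This norm has the same sequence $\Gamma_k$. Its dual is $|\lambda^0|+\mathcal N_*(\lambda)$, so Assumption 3.1 holds with the same constants.

Run Algorithm 1 through phase $K$, omitting the termination test. Call $\gamma$ *accepted* if the final violation is at most $\delta/2$. By (4.9), if $\gamma$ is not accepted, then $f_*>\gamma$.

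The values of $f$ on $X$ lie between

$$\gamma_-:=f(x_{\rm c})-R\|\nabla f(x_{\rm c})\|\quad\text{and}\quad\gamma_+:=f(x_{\rm c})+R\|\nabla f(x_{\rm c})\|+MR^2/2.$$

If $\gamma_+$ is not accepted, the problem is infeasible. Otherwise, bisect the interval until $\gamma_+-\gamma_-\le\delta/2$, keeping $\gamma_+$ accepted and $\gamma_-\le f_*$. The point computed for $\gamma_+$ has the required properties. ∎

## 5. A matching lower bound.

We now consider arbitrary deterministic methods. A method may know $\mathcal N$, $X$, $M$, and $L$, may evaluate anywhere in $\mathbb R^n$, and may perform unlimited computation between evaluations. This class includes SQuID, with each line search trial counted as an evaluation.

A lower bound requires many constraints, because $m$ Hessians and one evaluation determine $m$ quadratic constraints completely. For $p\in[1,\infty]$, let $\mathcal N\circ\ell_p^N$ be the norm on $\mathbb R^{m\times N}$ that applies $\ell_p$ to each row and then applies $\mathcal N$ to the resulting vector. Two cases are of interest.

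- The norm $\mathcal N\circ\ell_\infty^N$ measures each of $m$ groups by its most violated constraint. It has the same sequence $\Gamma_k$ as $\mathcal N$, since row maxima commute with $\vee$.
- If $\mathcal N$ is the $\ell_p$ norm, then $\mathcal N\circ\ell_p^N$ is again an $\ell_p$ norm.

In this section, $\Gamma_k$ and $\Lambda$ refer to $\mathcal N$. We first divide an extremal configuration in (1.1) into parts of comparable weight.

**LEMMA 5.1.** *For every $K\ge1$, there are nonnegative vectors $u_1,\dots,u_K$ and $\lambda_1,\dots,\lambda_K$ such that $\mathcal N(u_j)\le1$, $\sum_j\lambda_j\in\Lambda$, and $\lambda_j^Tu_j\ge\Gamma_K/(2K)$ for all $j$.*

*Proof.* Let $u'_1,\dots,u'_K$ attain $\Gamma_K$, and choose $\lambda\in\Lambda$ with $\lambda^T(u'_1\vee\cdots\vee u'_K)=\Gamma_K$. Assign each coordinate to one vector $u'_i$ that is largest there. Let $\lambda'_i$ be the restriction of $\lambda$ to the coordinates assigned to $u'_i$. The numbers $\beta_i:=(\lambda'_i)^Tu'_i$ then sum to $\Gamma_K$.

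Divide $\lambda'_i$ into $\lfloor2K\beta_i/\Gamma_K\rfloor$ equal parts, discarding it if this number is zero. Pair each part with $u'_i$. There are at least $2K-K$ pairs, and each has inner product at least $\Gamma_K/(2K)$. Keep any $K$ of them. ∎

Our instances contain a chain of $K$ links. Each link is carried by a small, unknown fraction of a large set of constraints, and each evaluation reveals at most one more link.

**THEOREM 5.2.** *Let $\mathcal N$ be a monotone norm on $\mathbb R^m$, let $p\in[1,\infty]$, and let $k,b\ge1$ and $M,R>0$. Set $K:=k+1$, $N:=16bK^4$, and $n:=kK$. Let $X$ be the ball of radius $R$ about the origin of $\mathbb R^n$, and measure violation in $\mathcal N\circ\ell_p^N$.*

*For every deterministic method, there are two systems of convex quadratic constraints that satisfy Assumption 3.1 with $L=0$ and give identical answers in the first $k$ evaluations. One system is feasible. The other satisfies*

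$$v(x)\ge\frac{MR^2\,\Gamma_K}{128K^3}\quad\text{for all }x\in\mathbb R^n.\tag{5.1}$$

*Proof.* We define a family of instances, verify its properties, and then select two members of it.

*The family.* Set

$$\varepsilon:=\frac1{8K^2},\qquad N':=16bK^3,\qquad\alpha:=\frac R{\sqrt K},\qquad a:=\frac M{16(2bK)^{1/p}}.$$

Note that $\varepsilon N'=2bK$ and $N=KN'$. Split $x$ into blocks $x^{(1)},\dots,x^{(k)}\in\mathbb R^K$. An instance is specified by unit vectors $w_1,\dots,w_k\in\mathbb R^K$ and by vectors $\theta_1,\dots,\theta_K\in[0,1]^{N'}$ with $e^T\theta_j=\varepsilon N'$.

For $1\le j\le k$, let $\zeta_j:=w_j^Tx^{(j)}$ and $\rho_j:=\|x^{(j)}\|^2$. At the ends of the chain, let $\zeta_0:=\alpha$, $\rho_0:=\alpha^2$, and $\zeta_K:=\rho_K:=0$. For $1\le j\le K$, define

$$\xi_j:=\zeta_{j-1}-\zeta_j\quad\text{and}\quad S_j:=\rho_{j-1}+\rho_j,$$

so that $\xi_j^2\le2S_j$. For $1\le i\le N'$, let

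$$g_{j,i}(x):=a\big(2\varepsilon S_j+(\theta_j^i-\varepsilon)\xi_j^2-4\varepsilon\alpha^2\big).\tag{5.2}$$

With $u_j$ from Lemma 5.1, the constraint in row $\iota$ and column $(j,i)$ is $u_j^\iota\,g_{j,i}(x)\le0$.

*Convexity and curvature.* Let $\overline S_j(d)$ be the homogeneous quadratic part of $S_j$. The quadratic part of $\xi_j^2$ lies between $0$ and $2\overline S_j(d)$. Hence,

$$0\le d^T\nabla^2g_{j,i}\,d\le4a(\varepsilon+\theta_j^i)\,\overline S_j(d).$$

Both $\|\varepsilon e\|_p$ and $\|\theta_j\|_p$ are at most $(\varepsilon N')^{1/p}$. The $\ell_p$ norm of these curvatures over $i$ is therefore at most $\frac M2\overline S_j(d)$.

We have $\mathcal N(u_j)\le1$ and $\sum_j\overline S_j(d)=2\|d\|^2$. By the triangle inequality, the array of all constraint curvatures has norm at most $M\|d\|^2$. Thus every instance in the family satisfies Assumption 3.1 with $L=0$.

*Feasible instances.* Suppose that $\theta_K=\varepsilon e$, and take $x^{(j)}=\alpha w_j$ for all $j$. Then $x\in X$, $\xi_j=0$ for $j\le k$, and $S_j\le2\alpha^2$ for all $j$. Hence every $g_{j,i}(x)\le0$.

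*Infeasible instances.* Suppose instead that each $\theta_j$ has at least $bK$ entries equal to one. At such an entry, $g_{j,i}\ge a(\xi_j^2-4\varepsilon\alpha^2)$. Writing $g_j:=(g_{j,i})_i$, we obtain

$$\|[g_j]^+\|_p\ge\tfrac M{32}(\xi_j^2-4\varepsilon\alpha^2).$$

Let $W\in\mathbb R^m$ contain the $\ell_p$ violations of the rows. Then $W\ge\|[g_j]^+\|_p\,u_j$ for every $j$. Also, $\sum_j\xi_j=\alpha$, so $\sum_j\xi_j^2\ge\alpha^2/K$. Lemma 5.1 now gives

$$v(x)=\mathcal N(W)\ge\sum_j\lambda_j^TW\ge\frac{\Gamma_K}{2K}\cdot\frac M{32}\Big(\frac{\alpha^2}K-4\varepsilon K\alpha^2\Big)=\frac{MR^2\,\Gamma_K}{128K^3}.$$

*Selecting the instances.* A Hessian requested with multipliers $\lambda$ depends on $\theta_j$ only through the term

$$2a\,\pi_j^T(\theta_j-\varepsilon e)\,\nabla\xi_j\nabla\xi_j^T,\quad\text{where}\quad\pi_j^i:=\sum_\iota\lambda^{\iota,(j,i)}u_j^\iota.\tag{5.3}$$

When the method announces its $t$th point, for $t\le k$, choose $w_t$ orthogonal to the $t$th blocks of the first $t$ points. This is possible since $t<K$. Choose $\theta_t$ as a vertex of the polytope

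$$\{\theta\in[0,1]^{N'}:\ e^T\theta=\varepsilon N',\ \ \pi_t^T(\theta-\varepsilon e)=0\text{ for every earlier Hessian request}\}.\tag{5.4}$$

This polytope contains $\varepsilon e$ and is defined by at most $bK$ equations in addition to the bounds. A vertex therefore has at most $bK$ fractional entries. Its entries sum to $2bK$, so at least $bK$ of them equal one.

Answer the $t$th evaluation as though $\theta_j=\varepsilon e$ for all $j>t$. These answers involve only vectors that have already been chosen. After $k$ evaluations, complete the first instance with $\theta_K=\varepsilon e$. Complete the second with a vertex of (5.4) for $t=K$. The first instance is feasible, and the second satisfies (5.1).

It remains to check that both instances agree with the answers given. Fix $t\le k$ and $j>t$. At the $t$th point, $\zeta_{j-1}=\zeta_j=0$ by construction. Hence the term $(\theta_j^i-\varepsilon)\xi_j^2$ and its gradient vanish there. The term (5.3) also vanishes for every Hessian requested in the $t$th evaluation, by the choice of $\theta_j$. Thus both instances produce the given answers. ∎

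We summarize the two bounds. A method *detects violation $\delta$* if it declares infeasibility whenever $v_*\ge\delta$ and never does so when $v_*=0$.

**COROLLARY 5.3.** *Let $\delta>0$, and let $K_\delta$ be given by (1.2).*

(a) *For any monotone norm, under Assumption 3.1, Algorithm 1 detects violation $\delta$ within $O(\overline K\ln(2\overline K))$ evaluations, where*

$$\overline K:=K_\delta\sqrt{\ln(3mK_\delta)}+(LR^3/\delta)^{2/7}.$$

(b) *For the norm $\mathcal N\circ\ell_\infty^N$ with $N\ge16bK_\delta^4$ and $n\ge K_\delta^2$, every deterministic method that detects violation $\delta$ needs at least $K_\delta/12-2$ evaluations on some instance with $L=0$.*

(c) *For the $\ell_p$ norm, let $K:=\lfloor(MR^2/(128\delta))^{p/(3p-1)}\rfloor$, where the exponent is $1/3$ if $p=\infty$. If $K\ge2$, every such method needs at least $K$ evaluations on some instance with $L=0$, $16bK^5$ constraints, and fewer than $K^2$ variables.*

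*Proof.* For $K\ge K_\delta$, (3.2) gives

$$MR^2\,\Gamma_K/K^3\le2(K_\delta/K)^2\delta.$$

Hence $\mathcal E_K<\delta$ once $K$ exceeds an absolute constant times $\overline K$. Part (a) follows from Theorem 4.5.

For part (b), (3.2) gives $K_\delta\le12K_{128\delta}$, so the claim is trivial if $K_{128\delta}\le2$. Otherwise, apply Theorem 5.2 with $K=K_{128\delta}-1$, adding zero constraints and unused variables as needed. The right-hand side of (5.1) exceeds $\delta$. A method that declares the second instance infeasible within $K-1$ evaluations also declares the first one infeasible, which is not allowed.

Part (c) follows in the same way. Take $\mathcal N$ to be the $\ell_p$ norm on $\mathbb R^K$, for which $\Gamma_K=K^{1/p}$. ∎

The term in (a) that contains $L$ has the exponent $2/7$, which is optimal for second-order minimization of a single convex function [2]. It is of lower order as $\delta\to0$, because $K_\delta\ge(MR^2/\delta)^{1/3}$.

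Some dependence on $m$ in (a) is unavoidable. Given an $\ell_1$ instance from (c), form the constraints $\sum_{i\in I}c^i\le0$ for all index sets $I$. Their $\ell_\infty$ violation equals the original $\ell_1$ violation, and they satisfy Assumption 3.1 with the same $M$. Each of their evaluations can be computed from one evaluation of the original system. With exponentially many constraints, the $\ell_\infty$ problem therefore needs $\Omega((MR^2/\delta)^{1/2})$ evaluations.

## 6. Conclusion.

For convex constraints with Lipschitz Hessians, we have determined up to logarithmic factors how rapidly a deterministic method can detect infeasibility of a large problem from SQO data. The smallest violation detectable in $k$ evaluations is of order $MR^2\Gamma_k/k^3$. The upper bound holds in every monotone norm. The lower bound holds in the $\ell_p$ norms and in the grouped version of every monotone norm. Relative to the first-order rate $MR^2/k^2$, the Hessian of the Lagrangian is thus worth a factor of $k/\Gamma_k$.

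Two questions remain open. Our lower bound does not cover randomized methods, which could discover the chain in (5.2) by requesting a Hessian at a random multiplier. Also, the constants in Algorithm 1 were chosen to keep the proofs short, and we have not tested the method numerically. A practical version would need to estimate $M$ and $L$ adaptively and to solve (3.8) inexactly.

## REFERENCES

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, *Iterative refinement for $\ell_p$-norm regression*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2019.

[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[3] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[4] J. V. Burke, F. E. Curtis, and H. Wang, *A sequential quadratic optimization algorithm with rapid infeasibility detection*, SIAM J. Optim., 24 (2014), pp. 839–872.

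[5] R. H. Byrd, F. E. Curtis, and J. Nocedal, *Infeasibility detection and SQP methods for nonlinear optimization*, SIAM J. Optim., 20 (2010), pp. 2281–2299.

[6] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, in Advances in Neural Information Processing Systems, 2022.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, in Advances in Neural Information Processing Systems, 2020.

[8] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, arXiv:2105.01778, 2021.

[9] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions*, arXiv:2311.10886, 2023.

[10] L. Chen, C. Liu, L. Luo, and J. Zhang, *Solving convex-concave problems with $\tilde{\mathcal O}(\epsilon^{-4/7})$ second-order oracle complexity*, arXiv:2506.08362, 2025.

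[11] L. Chen, X. Zhang, C. Liu, J. Li, L. Luo, and J. Zhang, *Solving convex-concave problems with $\tilde{\mathcal O}(\epsilon^{-4/(3p+1)})$ $p$th-order oracle complexity*, arXiv:2604.19462, 2026.

[12] Y.-H. Dai, X.-W. Liu, and J. Sun, *A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs*, arXiv:1807.02900, 2018.

[13] N. Doikov and Yu. Nesterov, *Optimization methods for fully composite problems*, arXiv:2103.12632, 2021.

[14] Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, and Z. Lin, *Near-optimal higher-order oracle complexity for convex–concave minimax optimization*, arXiv:2609.28246, 2026.

[15] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, 1979.

[16] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

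[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[19] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, Cham, 2018.

[20] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang, *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557, 2026.
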